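# When Can Kullback-Leibler Ambiguity Be Absorbed by Adjusting Parameters? A Classification for Finite Outcome Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Hong showed that Kullback-Leibler (KL) ambiguity preserves the minimizers of a failure probability, and that it alters a chance constraint only through the confidence level. In this paper we determine which other objectives and constraints behave in this way, for losses with finitely many outcomes and nominal distributions of full support. We show that a continuous criterion keeps its minimizers in every decision problem, at every index of ambiguity, if and only if it is an increasing function of an explicit min-max of event probabilities. We then allow any finite number of adjustable parameters. A closed constraint lies in a piecewise Lipschitz finite-parameter family that contains the ambiguous versions of all its members if and only if its interior is a finite disjoint union of systems of individual chance constraints. In particular, if the loss takes at least three values, including both signs, no such family contains the expectation constraint or the Bernstein approximation. Both classifications hold for every real analytic φ-divergence with φ''(1) > 0, except the Hellinger divergence.

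## 1 Introduction

A decision $x$ under uncertainty is usually judged by the distribution $p_x$ of a loss $H(x,\xi)$. This distribution may enter the objective,

$$\underset{x\in X}{\text{minimize}}\ \ \rho(p_x),\tag{1}$$

or the constraint,

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\quad\text{subject to}\quad p_x\in S.\tag{2}$$

Here $\rho$ is a criterion, such as the mean or a failure probability, and $S$ is a set of acceptable distributions. Distributionally robust optimization guards against every distribution of $\xi$ within divergence $\eta$ of a nominal one. The number $\eta$ is called the index of ambiguity.

Hu and Hong (2012) found two cases in which KL ambiguity produces no new type of problem. By their Theorem 7, a minimizer of a failure probability also minimizes its worst-case value. By their Theorem 8, an ambiguous chance constraint is a chance constraint at an adjusted level. Jiang and Guan (2016) obtained the second result for φ-divergences, and Shapiro (2017) treated law invariant ambiguity sets. W. Hu et al. (2018, Theorem 1) proved the first for φ-divergences in the setting of classification error. These works give sufficient conditions, and we know of no converse.

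It is natural to ask how far the phenomenon extends. Hu and Hong also showed that an ambiguous expectation constraint is the Bernstein approximation of Nemirovski and Shapiro (2006). One might therefore hope that the ambiguous version of a Bernstein approximation is again of this type, perhaps after a few more parameters are introduced. There is a precedent for this hope. When the KL divergence is used as a penalty, it maps expected losses to entropic certainty equivalents, and these to one another (see Hansen and Sargent 2008).

We answer the question for finite outcome sets. We first study Problem (1) and list all continuous criteria whose minimizers survive ambiguity (Theorem 1). They are built from probabilities of events, and the list is the same if we only require this along one sequence $\eta\downarrow0$. We next study Problem (2) and list all closed constraints that belong to a piecewise Lipschitz finite-parameter family closed under ambiguity (Theorem 2). Again only probabilities of events appear, however many parameters are allowed. No smoothness or convexity of $\rho$ or $S$ is assumed.

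Both theorems hold for all analytic φ-divergences with $\varphi''(1)>0$ other than the Hellinger divergence. They concern reformulations that are valid for all nominal distributions of full support. They do not exclude identities for one special distribution, such as the normal.

The proofs compare a divergence ball with a geodesic ball on the sphere of square-root densities. The first discrepancy is a moment of order at least three. Along a geodesic this moment is essentially a rational function, whose poles reveal the direction of the geodesic. Having few parameters restricts the poles, and a dimension count then shows that the direction takes only two values. A two-valued direction is an event.

Several ingredients are classical. The spherical geometry and the special place of the Hellinger divergence in it belong to information geometry (Amari 1985). Small-index expansions of worst-case expectations were developed by Lam (2016) and Gotoh et al. (2018). Proposition 1 is a nonsmooth analogue of the fact that transnormal functions have parallel level sets (Wang 1987).

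Section 2 treats objectives and Section 3 treats constraints. Section 4 discusses bounded real losses, the Bernstein approximation and the Hellinger case, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Ambiguity in the Objective

Let the loss take values in a set $\Omega$ with $n\ge2$ elements. An *event* is a nonempty proper subset of $\Omega$. Let $\Delta$ be the simplex of distributions on $\Omega$, and let $\Delta^\circ$ be the set of those with full support. Define

$$D(q\|p)=\sum_{\omega\in\Omega}p(\omega)\,\varphi\!\left(\frac{q(\omega)}{p(\omega)}\right),\qquad \mathbb P_\eta(p)=\{q\in\Delta^\circ:D(q\|p)\le\eta\}.$$

As the distribution of $\xi$ ranges over a divergence ball, that of the loss ranges over the ball of the same radius around $p_x$. One inclusion is Jensen's inequality, and the other follows by reweighting with functions of the loss. We may therefore work with $\mathbb P_\eta(p_x)$. We omit distributions without full support, which are limits of its elements.

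The following assumption is in force throughout.

**Assumption 1.** *The function $\varphi$ is convex and real analytic on $(0,\infty)$, with $\varphi(1)=0$ and $\varphi''(1)>0$.*

Adding a multiple of $t-1$ to $\varphi(t)$ and rescaling $\eta$, we may take $\varphi'(1)=0$ and $\varphi''(1)=1/2$. Then either $\varphi(t)=(\sqrt t-1)^2$, which we call the *Hellinger case*, or

$$\varphi\big((1+z)^2\big)=z^2+cz^m+O(z^{m+1})\quad\text{for some }m\ge3,\ c\ne0.\tag{3}$$

Table 1: Constants in (3) for Common Divergences

| divergence | normalized $\varphi(t)$ | $m$ | $c$ |
|---|---|---|---|
| KL | $(t\log t-t+1)/2$ | 3 | $1/3$ |
| Burg entropy | $(t-1-\log t)/2$ | 3 | $-1/3$ |
| $\chi^2$ | $(t-1)^2/4$ | 3 | $1$ |
| J-divergence | $(t-1)(\log t)/4$ | 4 | $1/12$ |

A *criterion* is a continuous function $\rho:\Delta^\circ\to\mathbb R$. Its worst-case value is $\rho_\eta(p)=\sup_{q\in\mathbb P_\eta(p)}\rho(q)$. We call $\rho$ *$\eta$-invariant* if

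$$\rho(p)\le\rho(p')\ \Longrightarrow\ \rho_\eta(p)\le\rho_\eta(p')\qquad\text{for all }p,p'\in\Delta^\circ.$$

This says that, in every instance of Problem (1), each nominal minimizer is a robust minimizer. Instances with two decisions show that the two statements are equivalent. Invariance is unaffected by continuous strictly increasing transformations of $\rho$.

### 2.1 Reduction to a Distance Function

The map $p\mapsto\sqrt p$ identifies $\Delta$ with an orthant of the unit sphere, with geodesic distance

$$d(p,q)=\arccos\sum_\omega\sqrt{p(\omega)q(\omega)}.$$

A geodesic from a point of $\Delta^\circ$ to a point of $\Delta$ has length less than $\pi/2$, and it stays in $\Delta^\circ$ before its endpoint.

A *chain* with indices $\eta_1,\dots,\eta_M$ is a sequence $q_0,\dots,q_M$ in $\Delta^\circ$ with $D(q_j\|q_{j-1})\le\eta_j$ for all $j$. The next lemma is proved in the Appendix.

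**Lemma 1.**

(a) *There is a constant $C_0$ such that $d(p,q)\le C_0\sqrt{D(q\|p)}$ on $\Delta^\circ$.*

(b) *$D(q\|p)/d(p,q)^2\to1$ as $d(p,q)\to0$, uniformly for $p$ in compact subsets of $\Delta^\circ$.*

(c) *For every $\varepsilon>0$ there is $\eta_0>0$ such that every chain with all indices at most $\eta_0$ satisfies $d(q_0,q_M)\le(1+\varepsilon)\sum_j\sqrt{\eta_j}+\varepsilon$.*

**Proposition 1.** *Suppose that a nonconstant criterion $\rho$ is $\eta$-invariant along a sequence $\eta\downarrow0$. Let $U\subset\Delta$ be the set of limits of sequences along which $\rho\to\sup\rho$, and let $u=d(\cdot,U)$. Then $\rho=g(-u)$ on $\Delta^\circ$ for a continuous strictly increasing function $g$.*

*Proof.* The set $U$ is nonempty and closed. All indices below are taken from the given sequence.

We first show that local maxima of $\rho$ are global. Let $p_0$ be a local maximizer with value $a$. By Lemma 1(a), $\rho_\eta(p_0)=a$ for small $\eta$. By invariance, $\rho\le a$ on the neighborhood $\mathbb P_\eta(p)$ of every $p$ with $\rho(p)\le a$. Thus $\{\rho\le a\}$ is open and closed, and it equals $\Delta^\circ$.

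We next show that $\rho(p)\le\rho(p')$ implies $u(p')\le u(p)$. Fix $\varepsilon>0$ and $b<\sup\rho$. Choose $q\in\Delta^\circ$ with $\rho(q)>b$ and $d(p,q)<u(p)+\varepsilon$. Divide the geodesic from $p$ to $q$ into $M=\lceil(1+\varepsilon)d(p,q)/\sqrt\eta\,\rceil$ equal parts, with division points $q_0=p,\dots,q_M=q$. For small $\eta$, Lemma 1(b) gives $D(q_{j+1}\|q_j)<\eta$.

We construct a chain $q_0'=p',q_1',\dots,q_M'$ with all indices equal to $\eta$ and with $\rho(q_j')\ge\min\{b,\rho(q_j)\}$. If $\rho(q_j')\ge b$, take $q_{j+1}'=q_j'$. Otherwise $\rho(q_j')\ge\rho(q_j)$, and

$$\rho_\eta(q_j')\ge\rho_\eta(q_j)>\min\{b,\rho(q_{j+1})\}.$$

The strict inequality is clear if $\rho(q_{j+1})>b$. If not, $q_{j+1}$ is an interior point of $\mathbb P_\eta(q_j)$ that is not a local maximizer, and it holds again. So a suitable $q_{j+1}'$ exists.

We obtain $\rho(q_M')\ge b$. For small $\eta$, Lemma 1(c) gives $d(p',q_M')\le(1+\varepsilon)M\sqrt\eta+\varepsilon$. Letting $\eta,\varepsilon\downarrow0$ and $b\uparrow\sup\rho$ yields $u(p')\le u(p)$.

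Finally, suppose $\rho(p)<\rho(p')$. Then $p\notin U$. Moving $p$ slightly toward a nearest point of $U$ lowers $u$ and keeps the inequality, so $u(p')<u(p)$. Hence $\rho=g(-u)$ with $g$ strictly increasing. The function $g$ is continuous because its domain and range are intervals. □

### 2.2 The Inner Maximization Problem along a Ray

From here to the end of Section 3 we exclude the Hellinger case, so that (3) holds. In this subsection $U\subset\Delta$ is any nonempty closed set, $u=d(\cdot,U)$ and $V=\Delta^\circ\setminus U$.

A *score* at $p\in\Delta^\circ$ is a function $\psi$ on $\Omega$ with $\mathrm E_p\psi=0$ and $\mathrm E_p\psi^2=1$. The unit-speed geodesic with initial score $\psi$, and its score at time $s$, are

$$p^s=p\,(\cos s+\psi\sin s)^2,\qquad \psi^s=\frac{\psi\cos s-\sin s}{\cos s+\psi\sin s}.\tag{4}$$

A *ray* is a shortest geodesic from a point of $V$ to $U$. Along a ray, $u$ decreases at unit speed. A point is *regular* if it lies strictly inside some ray, and its *level* is its value of $u$. The ray from a regular point is unique, because a shortest path has no corner. We call the initial score of that ray the score of the point.

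The following expansion is proved in the Appendix.

**Lemma 2.** *Let $\psi$ be a score at $p$, and let $\eta=2-2\cos r$ with $r\downarrow0$. Then $\mathbb P_\eta(p)$ contains $p^s$ for some*

$$s=r-\tfrac c2\,\mathrm E_p[\psi^m]\,r^{m-1}+O(r^m).\tag{5}$$

*Moreover, $\sup_{\mathbb P_\eta(p)}F-F(p)$ has the expansion (5) in each of the following cases:*

(i) *$F=-u$, where $p$ is regular and $\psi$ is its score;*

(ii) *$F=d(p',\cdot)$, where $p'\in\Delta^\circ\setminus\{p\}$ and $\psi$ points away from $p'$.*

*The errors in the first assertion and in (ii) are uniform when $p$ stays in a compact subset of $\Delta^\circ$ and $d(p',p)$ stays away from zero.*

For a regular point $p$ with score $\psi$, define $K_p(s)=\mathrm E_{p^s}[(\psi^s)^m]$ for $0<s<u(p)$. By (4),

$$K_p(s)=\cos^2 s\cdot R_p(\tan s),\qquad R_p(\tau)=\mathrm E_p\!\left[\frac{(\psi-\tau)^m}{(1+\tau\psi)^{m-2}}\right].$$

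**Lemma 3.** *The finite poles of the rational function $R_p$ are exactly the points $-1/y$, where $y$ is a nonzero value of $\psi$. Moreover, $R_p$ determines the distribution of $\psi$ under $p$.*

*Proof.* Since $m\ge3$, the value $y$ contributes a pole at $-1/y$. Its leading term is $p(\psi=y)(y+1/y)^m(1+\tau y)^{2-m}$, which is nonzero and determines $p(\psi=y)$. Distinct values give distinct poles, and the remaining mass is at zero. □

Two-valued scores play a special role. Such a score has the form

$$\psi=\frac{\mathbb 1_A-\beta}{\sqrt{\beta(1-\beta)}},\qquad\beta=p(A),$$

for an event $A$. Put $\alpha_A(q)=\arcsin\sqrt{q(A)}$. By (4), $\alpha_A$ increases at unit speed along this geodesic. Hence a ray with a two-valued score satisfies

$$u=\theta-\alpha_A\quad\text{along its whole length, for a constant }\theta\in(0,\pi/2].\tag{6}$$

We call such a ray *binary*.

**Lemma 4.** *Suppose that only finitely many functions occur as scores of regular points of level $\ell>0$. Then, for almost every $q\in\Delta^\circ$ with $u(q)>\ell$, all rays from $q$ are binary.*

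*Proof.* Fix one of these functions $\psi$ that takes at least three values. The functions $1,\psi,\psi^2$ are linearly independent. So the points $p$ at which $\psi$ is a score lie in an affine space of dimension $n-3$. If a ray from $q$ crosses level $\ell$ with score $\psi$, then $q=p(\cos s-\psi\sin s)^2$ for such a $p$ and some $s$. These points $q$ lie in a smooth image of $\mathbb R^{n-2}$, which is null in the $(n-1)$-dimensional simplex. □

A *cell* is a nonempty set of the form $\{q\in\Delta^\circ:q(A)<\beta_A\text{ for all }A\in\mathcal A\}$, where $\mathcal A$ is a family of events. The next lemma is proved in the Appendix.

**Lemma 5.** *Suppose that there is a finite list of pairs $(A,\theta)$ such that every $q\in V$ satisfies $u(q)=\theta-\alpha_A(q)$ for some pair in the list. Then, on each line segment in $V$, the function $u$ consists of finitely many pieces of this form, and its derivative can only jump downward. Moreover, $V$ has finitely many connected components, and each is a cell.*

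### 2.3 Classifying the Invariant Criteria

We recall the known worst case of a probability (Hu and Hong 2012, Jiang and Guan 2016):

$$\sup_{q\in\mathbb P_\eta(p)}q(A)=G_\eta(p(A)),\qquad G_\eta(b)=\sup\{a\in(0,1):D((a,1-a)\|(b,1-b))\le\eta\}.\tag{7}$$

Jensen's inequality gives one direction, and rescaling $p$ separately on $A$ and $A^c$ gives the other. The function $G_\eta$ is nondecreasing by the joint convexity of $D$, and $G_\eta(b)>b$.

**Theorem 1.** *Suppose that Assumption 1 holds and that $D$ is not the Hellinger divergence. For a nonconstant criterion $\rho$, the following are equivalent.*

(a) *$\rho$ is $\eta$-invariant for every $\eta>0$.*

(b) *$\rho$ is $\eta$-invariant along some sequence $\eta\downarrow0$.*

(c) *There are $\beta^*\in(0,1]$ and nonempty families of events $\mathcal A_1,\dots,\mathcal A_L$ such that the sets*

$$W_l=\{p\in\Delta^\circ:p(A)<\beta^*\text{ for all }A\in\mathcal A_l\}$$

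*are nonempty and pairwise disjoint, and $\rho$ is a continuous strictly increasing function of*

$$\kappa(p)=\min\Big\{\beta^*,\ \min_{l}\max_{A\in\mathcal A_l}p(A)\Big\}.$$

*Proof.* Clearly (a) implies (b). Assume (c). It suffices to show

$$\kappa_\eta(p)=\min\{\beta^*,G_\eta(\kappa(p))\}.$$

This is clear when $\kappa(p)=\beta^*$. Let $p\in W_l$, and note that $\kappa=\max_{A\in\mathcal A_l}q(A)$ on $W_l$. If $\mathbb P_\eta(p)\subset W_l$, the formula follows from (7). Otherwise the convex set $\mathbb P_\eta(p)$ contains a boundary point of $W_l$. That point lies in none of the disjoint open sets $W_1,\dots,W_L$, so both sides equal $\beta^*$. This proves (a).

Assume now (b). By Proposition 1 we may take $\rho=-u$. Let $p,p'$ be regular points of the same level $\ell$. For $0<s<\ell$, the points at distance $s$ along their rays are regular and have level $\ell-s$. By invariance their worst-case values agree along the sequence of indices. Lemma 2(i) then gives $K_p(s)=K_{p'}(s)$.

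By Lemma 3, all scores at level $\ell$ have the same distribution. In particular, only finitely many scores occur at that level. If $\ell<\sup_{\Delta^\circ}u$, Lemma 4 shows that at least one of them is two-valued. Hence all of them are, with a common value of $\beta$.

Every ray is therefore binary, and rays that cross a common level have the same constant $\theta$ in (6). Any two rays cross all sufficiently small levels. So there is a single $\theta$ such that each $q\in V$ satisfies $u(q)=\theta-\alpha_A(q)$ for some event $A$.

Put $\kappa=\sin^2(\theta-u)$ and $\beta^*=\sin^2\theta$. Then $\kappa$ is a strictly decreasing function of $u$. It equals $\beta^*$ on $U\cap\Delta^\circ$, and at each $q\in V$ it equals some $q(A)<\beta^*$. By Lemma 5, each component $W_l$ of $V$ is convex. On segments in $W_l$, the function $\kappa$ is piecewise affine with only upward jumps of its derivative. Thus $\kappa$ is convex on $W_l$.

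Let $\mathcal A_l$ consist of the events $A$ for which $\kappa(q)=q(A)$ on a nonempty open subset of $W_l$. These open subsets are dense in $W_l$, so convexity gives $\kappa=\max_{A\in\mathcal A_l}q(A)$ on $W_l$. The convex set $\{q\in\Delta^\circ:\max_{A\in\mathcal A_l}q(A)<\beta^*\}$ contains $W_l$. It contains no boundary point of $W_l$, because $\kappa=\beta^*$ at such points. Hence it equals $W_l$, and (c) follows. □

The case $L=1$, $\beta^*=1$ gives the largest of several failure probabilities. The criterion $\min\{p(A),p(A^c)\}$ shows that $L>1$ does occur.

**Remark 1.** Arbitrarily small indices are needed in (b). Fix $\eta_0>0$, and let $\rho$ be constant except for a dip of any shape on a sufficiently small set. Then $\rho_\eta$ is constant for all $\eta\ge\eta_0$.

## 3 Ambiguity in the Constraint

A *constraint* is a relatively closed proper subset $S$ of $\Delta^\circ$, possibly empty. Its *ambiguous version* is

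$$S^\eta=\{p\in\Delta^\circ:\mathbb P_\eta(p)\subset S\}.$$

This set is again closed. Indeed, if $\mathbb P_\eta(p)$ meets the open set $\Delta^\circ\setminus S$, it does so at a point $q$ with $D(q\|p)<\eta$, and this persists near $p$.

A family of constraints is *closed under ambiguity* if it contains $S^\eta$ for each member $S$ and each $\eta>0$. It has *$k$ parameters* if it can be written as $\{S_\lambda:\lambda\in\Lambda\}$ with $\Lambda\subset\mathbb R^k$, subject to the following regularity condition: for each $p\in\Delta^\circ$, the set $\Lambda$ is a countable union of sets on which

$$\lambda\mapsto d(p,\Delta^\circ\setminus S_\lambda)$$

is Lipschitz. This is what we mean by a piecewise Lipschitz family. Some regularity is necessary, since any family of closed sets can be indexed by one real number.

The main step is to bound a dimension by the number of parameters. The proof, given in the Appendix, inserts a few longer steps into a chain of very short ones, in the manner of needle variations in optimal control.

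**Proposition 2.** *Suppose that $S$ belongs to a family with $k$ parameters that is closed under ambiguity. Let $U$ be the closure of $\Delta^\circ\setminus S$ in $\Delta$. Then, for each $\ell>0$, the functions $K_p$ of the regular points of level $\ell$ span a space of dimension at most $k$.*

**Theorem 2.** *Suppose that Assumption 1 holds and that $D$ is not the Hellinger divergence. A constraint $S$ belongs to a family with finitely many parameters that is closed under ambiguity if and only if its interior is a finite, possibly empty, union of pairwise disjoint cells.*

*Proof.* Suppose that $S$ belongs to such a family with $k$ parameters. With $U$ as in Proposition 2, the set $V$ is the interior of $S$.

Fix $\ell>0$. By Proposition 2, every $R_p$ at level $\ell$ is a linear combination of at most $k$ fixed ones, and each of these has at most $n$ finite poles. By Lemma 3, the nonzero values of all scores at level $\ell$ lie in one set of at most $kn$ numbers. Thus Lemma 4 applies at every level, and almost every $q\in V$ has a binary ray.

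The positive value $\sqrt{(1-\beta)/\beta}$ of a two-valued score determines $\beta$. Hence the binary rays that cross level $\ell$ have at most $kn$ different constants $\theta=\ell+\arcsin\sqrt\beta$. These sets of constants increase as $\ell$ decreases, so their union is finite.

It follows that the hypothesis of Lemma 5 holds at almost every point of $V$. By continuity it holds at every point. Lemma 5 gives the conclusion.

Conversely, suppose that the interior of $S$ is the disjoint union of the cells

$$W_l=\{p:p(A)<\beta_{l,A}\text{ for all }A\in\mathcal A_l\}.$$

If there are no cells, the family $\{S,\emptyset\}$ suffices. Otherwise we may take all $\beta_{l,A}\in(0,1)$, and each $\mathcal A_l$ is nonempty because $S\neq\Delta^\circ$. For $0\le b_{l,A}<\beta_{l,A}$, define

$$S(b)=\bigcup_l\{p\in\Delta^\circ:p(A)\le b_{l,A}\text{ for all }A\in\mathcal A_l\}.$$

The interior of $\mathbb P_\eta(p)$ is connected and dense in $\mathbb P_\eta(p)$. So if this ball lies in $S$, it lies in the closure of a single cell. If it lies in $S(b)$, it lies in a single term of the union. By (7), $S^\eta$ and $S(b)^\eta$ are therefore of the form $S(\bar b)$, with adjusted levels $\bar b_{l,A}<\beta_{l,A}$.

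Finally, $\alpha_A$ is 1-Lipschitz for $d$ and increases at unit speed along the geodesics described before (6). Hence

$$d(p,\Delta^\circ\setminus S(b))=\max_l\min_{A\in\mathcal A_l}\big(\arcsin\sqrt{b_{l,A}}-\alpha_A(p)\big)^+,$$

which is Lipschitz in the parameters $\arcsin\sqrt{b_{l,A}}$. Thus $S$ and the sets $S(b)$ form the required family. □

## 4 Special Cases and Illustrations

### 4.1 Monotone Criteria of Real Losses

For real losses, monotonicity reduces the list in Theorem 1 to the criterion considered by Hu and Hong.

**Corollary 1.** *Suppose that $D$ is not the Hellinger divergence. Let $\rho$ be a nonconstant real function on the boundedly supported distributions on $\mathbb R$ that is nondecreasing in the usual stochastic order. Suppose that, for every finite $\Omega\subset\mathbb R$, it is continuous on $\Delta$ and $\eta$-invariant on $\Delta^\circ$ for all $\eta>0$. Then there are $t\in\mathbb R$ and a continuous nondecreasing function $g$ such that*

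$$\rho=g(\Pr\{H>t\})\qquad\text{or}\qquad\rho=g(\Pr\{H\ge t\}).$$

*Proof.* By monotonicity, $\rho$ is nonconstant on some finite set $\Omega_0$. Let $\Omega\supset\Omega_0$ be finite, and take the representation constructed in the proof of Theorem 1.

Mixing with the point mass at $\min\Omega$ does not increase $\rho$. So this point mass lies in the closure of every $W_l$. If $\beta^*<1$, no event of $\mathcal A_l$ can then contain $\min\Omega$, and each $W_l$ contains all points of $\Delta^\circ$ near that point mass. If $\beta^*=1$, each $W_l$ equals $\Delta^\circ$. In both cases disjointness gives $L=1$.

Each $A\in\mathcal A_1$ satisfies $\kappa(q)=q(A)$ on an open set, so monotonicity makes $A$ an upper set. Upper sets are nested. By continuity, $\rho(p)=g_\Omega(p(A_\Omega))$ on $\Delta$ for one upper set $A_\Omega$.

Thus $\rho$ takes exactly two values on the point masses of each such $\Omega$, and hence on those of $\mathbb R$. The larger value is taken on a half-line $A$, and $A_\Omega=A\cap\Omega$. Evaluating $\rho$ on mixtures of two points of $\Omega_0$ shows that $g_\Omega$ does not depend on $\Omega$.

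For a bounded loss, round up and down to grids that contain the endpoint of $A$ and have mesh tending to zero. Monotonicity and the continuity of $g$ complete the proof. □

### 4.2 Expectation Constraints and the Bernstein Approximation

In the rest of this section, $\Omega\subset\mathbb R$ is finite, $n\ge3$ and $\min\Omega<0<\max\Omega$. We write $H$ for the identity function on $\Omega$.

**Corollary 2.** *Suppose that $D$ is not the Hellinger divergence. No family with finitely many parameters that is closed under ambiguity contains the expectation constraint $\mathrm E_pH\le0$. The same holds for the Bernstein approximation $\inf_{t\ge0}\mathrm E_pe^{tH}\le\beta$, for each $\beta\in(0,1)$.*

*Proof.* Both constraints have nonempty interiors, bounded within $\Delta^\circ$ by smooth hypersurfaces. The normal is $H$ in the first case. In the second it is $e^{t^*H}$, where $t^*>0$ is the unique minimizer. Each normal takes at least three values.

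By Theorem 2, membership in such a family would force the hypersurface to be covered by finitely many hyperplanes $\{p(A)=b\}$. An open piece of it would then lie in one of them and have a two-valued normal, which is a contradiction. □

In particular, the hope expressed in Section 1 fails for the KL divergence, whatever finite number of parameters is added.

### 4.3 The Hellinger Case

In the Hellinger case, $\mathbb P_\eta(p)$ is the $d$-ball of radius $r$, where $\eta=2-2\cos r$. The infimum of $u$ over this ball is $(u(p)-r)^+$. By Proposition 1, the nonconstant invariant criteria are therefore exactly the continuous strictly increasing functions of $-d(\cdot,U)$, for closed sets $U$. Similarly, every constraint $S$ and the sets $\{p:d(p,\Delta^\circ\setminus S)\ge r\}$, $r>0$, form a one-parameter family closed under ambiguity. So this case must be excluded from Theorems 1 and 2.

The exception singles out one convex approximation of the chance constraint. Nemirovski and Shapiro (2006) bound $\Pr\{H\ge0\}$ by $\inf_{t\ge0}\mathrm E_p\gamma(tH)$ for a convex generator $\gamma$. The choices $e^z$ and $(1+z)^+$ give the Bernstein and conditional value-at-risk approximations. Both bounds are maximal exactly where $\mathrm E_pH\ge0$. Both are concave and upper semicontinuous on $\Delta$, and hence continuous (Rockafellar 1970, Theorem 10.2). The generator $1/(1-z)$ gives

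$$\rho^{\mathrm{Hel}}(p)=\inf_{0\le t<1/\max\Omega}\mathrm E_p\left[\frac1{1-tH}\right].$$

**Corollary 3.** *Let $\rho$ be continuous on $\Delta$ and maximal exactly on $U=\{p:\mathrm E_pH\ge0\}$. Under Assumption 1, $\rho$ is $\eta$-invariant for all $\eta>0$ if and only if $D$ is the Hellinger divergence and $\rho$ is a strictly increasing function of $\rho^{\mathrm{Hel}}$ on $\Delta^\circ$.*

*Proof.* The set $U$ is the one in Proposition 1. Outside the Hellinger case, Theorem 1 would cover $\{p\in\Delta^\circ:\mathrm E_pH=0\}$ by finitely many hyperplanes with two-valued normals, which is impossible.

It remains to show that $\rho^{\mathrm{Hel}}=\cos^2d(\cdot,U)$ on $\Delta^\circ$. This is a form of the known Hellinger duality (see Ben-Tal et al. 2013). For $q\in U$, the Cauchy-Schwarz inequality gives

$$\cos^2d(p,q)\le\mathrm E_p[(1-tH)^{-1}]\,\mathrm E_q[1-tH]\le\mathrm E_p[(1-tH)^{-1}].$$

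If $p\in U$, equality holds with $q=p$ and $t=0$. Otherwise the infimum over $t$ is attained at an interior point $t^*$. Then $q\propto p/(1-t^*H)^2$ has $\mathrm E_qH=0$ and gives equality. □

Under Hellinger ambiguity, the constraint $\rho^{\mathrm{Hel}}\le\beta$ thus becomes $\rho^{\mathrm{Hel}}\le\bar\beta$, where

$$\arcsin\sqrt{\bar\beta}=\big(\arcsin\sqrt\beta-r\big)^+.$$

The chance constraint undergoes the same adjustment. For this pair of divergence and generator, approximating the chance constraint and making it robust can be done in either order.

## 5 Conclusions

We have proved converses to the two reformulation theorems of Hu and Hong for probabilistic programs. On a finite outcome set, and for every divergence satisfying Assumption 1 other than the Hellinger divergence, ambiguity preserves the minimizers of a continuous criterion only if that criterion is built from event probabilities. It can be absorbed by a piecewise Lipschitz finite-parameter family of constraints only if the interiors of those constraints are built from chance constraints.

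Some smoothness of the divergence is needed, since distance functions in total variation are invariant under total variation ambiguity. We have not classified nonsmooth divergences. For infinite outcome sets we have treated only the monotone criteria of Corollary 1.

## A Appendix

### A.1 Proof of Lemma 1

Fix $\varepsilon>0$. By the normalization of $\varphi$, there is $\delta\in(0,1)$ such that $(\sqrt t-1)^2\le(1+\varepsilon)\varphi(t)$ for $|t-1|\le\delta$. By convexity, there is $a>0$ such that $\varphi(t)\ge a|t-1|$ for $|t-1|>\delta$.

Since $|t-1|\ge(\sqrt t-1)^2$, the divergence $D(q\|p)$ is at least a constant multiple of $|\sqrt q-\sqrt p|^2$. This gives (a). Part (b) follows from $\varphi((1+z)^2)=z^2+O(z^3)$.

For (c), the difficulty is that a chain may approach the boundary of $\Delta$. For $\nu>0$, put $y(q)=(\sqrt{q(\omega)+\nu})_{\omega\in\Omega}$, a point of the sphere of radius $\sqrt{1+n\nu}$. Choose $\nu$ so small that the angle between $y(p)$ and $y(q)$ is within $\varepsilon$ of $d(p,q)$ for all $p,q$.

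Suppose $D(q\|p)\le\eta\le4\nu a^2$. Let $D_\omega\ge0$ be the term of $D(q\|p)$ indexed by $\omega$. If $|q(\omega)/p(\omega)-1|\le\delta$, then

$$(y_\omega(q)-y_\omega(p))^2\le\big(\sqrt{q(\omega)}-\sqrt{p(\omega)}\big)^2\le(1+\varepsilon)D_\omega.$$

Otherwise,

$$(y_\omega(q)-y_\omega(p))^2\le\frac{(q(\omega)-p(\omega))^2}{4\nu}\le\frac{D_\omega^2}{4\nu a^2}\le D_\omega.$$

Thus $|y(q)-y(p)|^2\le(1+\varepsilon)\eta$. For small $\eta$, the angle between these vectors is at most $(1+\varepsilon)\sqrt\eta$. Summing the angles along the chain proves (c). □

### A.2 Proof of Lemma 2

Write each $q$ near $p$ as

$$\sqrt q=\sqrt{1-|w|^2}\,(\cos s+\psi\sin s)\sqrt p+w,\qquad w\perp\sqrt p,\quad w\perp\psi\sqrt p.$$

We first show that, in both cases,

$$F(q)=F(p)+s+O(|w|^2).\tag{8}$$

For a point $p^a$ on the geodesic (4), with $0<|a|<\pi/2$, we have $\cos d(q,p^a)=\sqrt{1-|w|^2}\cos(a-s)$. Hence $d(q,p^a)=|a-s|+O(|w|^2)$. Taking $a<0$ proves (8) in case (ii). In case (i), let $p^+$ be the endpoint of the ray and let $p^-$ be an earlier point of a ray through $p$. Then (8) follows from

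$$u(p^-)-d(p^-,q)\le u(q)\le d(q,p^+).$$

Now put $\mu=\mathrm E_p\psi^m$ and $\Gamma(s)=2-2\cos s+c\mu s^m$. Suppose that $s$ and $w$ are $O(r)$, which holds on $\mathbb P_\eta(p)$ by Lemma 1(a). Then $z=\sqrt{q/p}-1$ satisfies $z=s\psi+w/\sqrt p+O(r^2)$. By (3),

$$D(q\|p)=2-2\sqrt{1-|w|^2}\cos s+c\mu s^m+O\big(r^{m-1}|w|+r^{m+1}\big).$$

If $w=0$, this equals $\Gamma(s)+O(r^{m+1})$. In general, the arithmetic-geometric mean inequality and $2m-2\ge m+1$ give

$$D(q\|p)\ge\Gamma(s)+\tfrac12|w|^2-O(r^{m+1}).\tag{9}$$

Let $s_r=r-\frac c2\mu r^{m-1}$. Then $\Gamma(s_r)=\eta+O(r^{m+1})$. For $r/2\le s=O(r)$, the derivative $\Gamma'(s)$ lies between two positive multiples of $r$. So the point with $w=0$ and $s=s_r-C_1r^m$ belongs to $\mathbb P_\eta(p)$ when $C_1$ is large. This proves the first assertion and, by (8), the lower bound on the supremum.

For the upper bound, let $q\in\mathbb P_\eta(p)$. If $s<r/2$, then (8) gives $F(q)-F(p)<s_r$ for small $r$. Otherwise (9) and the mean value theorem give

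$$s\le s_r+C_2r^m-\frac{|w|^2}{C_2r}$$

for a constant $C_2$. For small $r$, the last term absorbs the error in (8). Hence $F(q)-F(p)\le s_r+C_2r^m$. Scores are bounded on compact subsets of $\Delta^\circ$, so the constants have the stated uniformity. □

### A.3 Proof of Lemma 5

On a closed segment in $V$, the functions $\theta-\alpha_A$ are analytic. Any two of them coincide or meet at finitely many points. Since $u$ is continuous, it consists of finitely many such pieces.

Let $q\in V$, and let $q^+$ be a nearest point of $U$. The function $d(\cdot,q^+)$ is smooth near $q$ and touches $u$ from above at $q$. So the derivative of $u$ along the segment can only jump downward.

Because $q(A)$ is affine in $q$, each piece is constant or has a derivative of one strict sign. Therefore the sign of the derivative of $u$ is nonincreasing along the segment. In particular, $u$ is at least the smaller of its values at the two endpoints.

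We now use the standard local-to-global argument for convexity. Let $W$ be a component of $V$ and let $q_0\in W$. The set of $q\in W$ with $[q_0,q]\subset V$ is open. It is closed in $W$ by the lower bound just proved. Hence it equals $W$, and $W$ is convex.

At a boundary point of $W$ in $\Delta^\circ$ we have $u=0$. By continuity, $q(A)=\sin^2\theta$ there for some listed pair. These finitely many hyperplanes divide $\Delta^\circ$ into finitely many open convex regions, each contained in $W$ or disjoint from it.

Thus there are finitely many components. The closure of each is a polytope whose facets lie in these hyperplanes or in the boundary of $\Delta$. An inequality $q(A)>\beta$ can be written as $q(A^c)<1-\beta$, so each component is a cell. □

### A.4 Proof of Proposition 2

Put $B=\Delta^\circ\setminus S$ and $N=k+1$. Suppose that regular points $p_1,\dots,p_N$ of level $\ell$ have linearly independent functions $K_{p_i}$. Then there are $0<a_1<\dots<a_N<\ell$ such that the matrix $Q=(K_{p_i}(a_j))_{i,j}$ is invertible. Set $a_{N+1}=\ell$.

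For small $\delta>0$ and $t\in[1,2]^N$, put

$$r_j=\delta\,t_j^{1/(m-1)},\qquad L_j=a_{j+1}-a_j-r_j.$$

Consider chains made of $N$ consecutive stages. Stage $j$ consists of one *long step* with index $2-2\cos r_j$, followed by $M$ *short steps*, each with index $(L_j/M)^2$. The integer $M$ is chosen large after $\delta$ is fixed, and it does not depend on $t$.

Let $B(t)$ be the set of starting points of such chains that end in $B$. Its complement is obtained from $S$ by repeatedly taking ambiguous versions, so it belongs to the family. Define $f_i(t)=d(p_i,B(t))$. We claim that, uniformly in $t$ as $\delta\downarrow0$,

$$f_i(t)=a_1+\tfrac c2\,\delta^{m-1}(Qt)_i+o(\delta^{m-1}).\tag{10}$$

*Upper bound.* Start on the ray from $p_i$, at distance $a_1+\frac c2\delta^{m-1}(Qt)_i+C_3\delta^m$ from $p_i$, and move along the ray. The $j$th long step begins at distance $a_j+O(\delta^{m-1})$. By Lemma 2 and the smoothness of $K_{p_i}$, it can advance by

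$$r_j-\tfrac c2K_{p_i}(a_j)\,r_j^{m-1}-O(\delta^m).$$

By Lemma 1(b), for large $M$ the short steps of each stage $j<N$ can advance by $L_j-\delta^m$.

If $C_3$ is large, the distance to the endpoint of the ray after the last long step is at most $L_N-2\delta^m$. Fix a point of $B$ within $\delta^m$ of that endpoint. The geodesics from the possible current positions to this point lie in a compact subset of $\Delta^\circ$. By Lemma 1(b) again, the last $M$ steps can reach it when $M$ is large. This proves the upper bound in (10).

*Lower bound.* By the upper bound, it suffices to consider chains that end in $B$ and start at a point $q_0$ with $d(p_i,q_0)\le a_1+\delta$. By Lemma 1(c), for large $M$ the short steps of stage $j$ move a total distance of at most $L_j+\delta^m$. By Lemma 1(a), each long step moves a distance $O(\delta)$. So the point $y_j$ at which the $j$th long step begins satisfies

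$$d(p_i,y_j)\le a_j+O(\delta),\qquad u(y_j)\le\ell-a_j+O(\delta).$$

Every limit of such points, as $\delta\downarrow0$, lies on a ray from $p_i$ at distance $a_j$. That ray is unique. By compactness, $y_j$ converges to the corresponding point of the ray, uniformly over all these chains. The score at $y_j$ pointing away from $p_i$ therefore converges to the score of the ray at that point.

By Lemma 2(ii), the $j$th long step increases the distance from $p_i$ by at most

$$r_j-\tfrac c2K_{p_i}(a_j)\,r_j^{m-1}+o(\delta^{m-1}).$$

The chain ends at distance at least $\ell$ from $p_i$. Summing over the stages gives

$$\ell\le d(p_i,q_0)+(\ell-a_1)-\tfrac c2\,\delta^{m-1}(Qt)_i+o(\delta^{m-1}).$$

This completes the proof of (10).

*Continuity.* Fix $\delta$ and $M$. Given a chain with endpoint $q_*$, replace each of its points $q$ by $(1-\varepsilon)q+\varepsilon q_*$. By the joint convexity of $D$, the result is a chain with all indices multiplied by $1-\varepsilon$. It has the same endpoint, and its starting point has moved by $O(\sqrt\varepsilon)$ in the distance $d$. The set of starting points grows with the indices, and the indices are positive continuous functions of $t$. Hence $f=(f_1,\dots,f_N)$ is continuous.

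*Conclusion.* By (10), for small $\delta$ the continuous map

$$\Phi(t)=\frac{2}{c\,\delta^{m-1}}\,Q^{-1}\big(f(t)-a_1\mathbf 1\big)$$

satisfies $\|\Phi(t)-t\|_\infty\le1/4$ on $[1,2]^N$. For $y\in[5/4,7/4]^N$, Brouwer's theorem applied to $t\mapsto y+t-\Phi(t)$ gives a solution of $\Phi(t)=y$. So the image of $f$ has nonempty interior in $\mathbb R^{k+1}$.

However, this image is contained in the image of

$$\lambda\mapsto\big(d(p_i,\Delta^\circ\setminus S_\lambda)\big)_{i\le N}.$$

The latter is a countable union of Lipschitz images of subsets of $\mathbb R^k$, and so it is Lebesgue null. This contradiction proves the proposition. □
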